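\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hL}{\hat{\Lambda}_n}
\newcommand{\be}{\boldsymbol{\epsilon}}

\begin{document}
\title[The Stopping Time of Kernel Conjugate Gradient]{Limit Laws for the Stopping Time of Kernel Conjugate Gradient in Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how many iterations the early-stopped kernel conjugate gradient method performs in the functional linear model. We assume that the eigenvalues of the composed kernel and covariance operator are separated and decay like $j^{-1/s}$ with a bounded counting remainder, that the predictor satisfies a fourth moment condition, and that the noise is sub-Gaussian with a bounded density. For every fixed slope satisfying a source condition of order $\alpha$, the stopping index $m^*$ of the residual rule, divided by $n^{s/((1+2s)(1+s+2\alpha))}$, converges in probability to an explicit constant. Any deterministic number of iterations of this order gives the optimal rate in the kernel norm. If the slope is sufficiently smoother, or has power-law coefficients of regularity at least $\alpha$, then $m^*$ is asymptotically normal, with fluctuations of order $(m^*)^{1/2-s}$. The limit depends on the laws of the predictor and the noise only through their second moments.
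\end{abstract}
\maketitle

\section{Introduction}
\noindent
The functional linear regression (FLR) model, which goes back to Ramsay and Dalzell \cite{RD}, relates a scalar response to a random function through
\[
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon .
\]
Here $S\subset\mathbb R^d$ is compact, $X$ takes values in $L^2(S)$, and the noise $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2>0$. The slope $\beta^*$ is to be estimated from $n$ independent copies of $(X,Y)$.

Yuan and Cai \cite{YC,CY} estimated $\beta^*$ by penalized least squares in a reproducing kernel Hilbert space (RKHS), which requires solving a dense $n\times n$ system. Building on Blanchard and Kr\"amer \cite{BK}, Gupta, Sivananthan and Sriperumbudur \cite{GSS} replaced the penalty by early stopping of the conjugate gradient (CG) method. They stop at the first index $m^*$ at which the residual falls below a threshold, and obtain the rate $n^{-\alpha/(1+s+2\alpha)}$, where $\alpha$ measures the smoothness of the slope and $1/s$ the decay of the eigenvalues. Linear spectral methods have the same rate \cite{GSS2}. The reason to prefer CG is its cost, $O(n^2m^*)$ once the Gram matrix is available. The case for the method thus rests on the size of the random variable $m^*$, which is not estimated in \cite{GSS}.

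Order bounds for related stopping indices are known. For deterministic inverse problems they are classical \cite{Hanke}, and tight orders for noiseless problems with power-law spectra are given in \cite{VY}. For functional partial least squares with a threshold of order $n^{-1/2}$ and $\alpha\ge1$, Babii, Carrasco and Tsafack \cite[Theorem 5]{BCT} prove the upper bound $O(n^{s/(2(1+2s)(1+\alpha))})$. The risk analysis of \cite{HR,HRS} measures the progress of CG by a data-dependent quantity, the derivative of the residual polynomial at zero. Distributional results exist for sample covariance matrices whose dimension is proportional to the sample size. There, Deift and Trogdon \cite{DT} showed that the halting time is almost deterministic in the well-conditioned case, and Paquette and Trogdon \cite{PT} proved a universal central limit theorem for the residual after a fixed number of steps. We know of no limit law for an ill-posed regression problem, where the number of steps grows like a power of $n$.

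In this paper, we prove such laws. We assume a separated power-law spectrum with bounded counting remainder, the fourth moment condition of \cite{GSS}, and sub-Gaussian noise with a bounded density. The kernel and covariance operators need not commute. For each fixed slope satisfying the source condition of \cite{GSS}, we show that
\[
m^*=(c_*+o_P(1))\,n^{\gamma},\qquad \gamma=\frac{s}{(1+2s)(1+s+2\alpha)},
\]
with an explicit constant $c_*$ that does not depend on the slope. For sufficiently smoother slopes, and for slopes with power-law coefficients of regularity at least $\alpha$, we find a deterministic $m_n\asymp n^\gamma$ such that $(m^*-m_n)/m_n^{1/2-s}$ has a nondegenerate normal limit. The method minimizes the residual over the Krylov space, so no other iteration in these spaces can pass the same test earlier.

The proof starts from the constrained equilibrium problem of Rakhmanov \cite{Rak}, which Beckermann and Kuijlaars \cite{BeK} applied to CG. That theory describes the $m$-th root of the residual. This is too coarse here, since our residual decays only polynomially in $m$. The finer asymptotics of \cite{BKMM} concern analytic weights, whereas our weights are random. Hard-edge universality \cite{ELW} describes orthogonal polynomials near zero on a scale defined through the Christoffel function at zero, and that function is exactly our unknown residual. Our main tool is a two-sided transference principle. On the sample spectrum, polynomials of degree $m$ can be exchanged for band-limited functions, with a relative loss of bandwidth smaller than the statistical fluctuations.

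Section~\ref{sec:prelim} describes the algorithm and a band-limited extremal problem. Section~\ref{sec:main} contains the assumptions, the limit theorems and their proofs. The lemmas used there, including the transference principle, are proved in Section~\ref{sec:supp}.

\section{Preliminaries and Notations}\label{sec:prelim}
\noindent
Let $\mathcal H$ be the RKHS of a continuous kernel on $S$, let $J:\mathcal H\to L^2(S)$ be the embedding, and put $T=JJ^*$. We assume $\mathbb E\|X\|^2<\infty$ and set
\begin{gather*}
C=\mathbb E[X\otimes X],\qquad \hat C_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \hat R=\frac1n\sum_{i=1}^nY_iX_i,\\
Z_i=T^{\frac12}X_i,\qquad \Lambda=T^{\frac12}CT^{\frac12},\qquad \hL=T^{\frac12}\hat C_nT^{\frac12}.
\end{gather*}
We write $\beta^*=T^{1/2}\theta$, where $\theta\in L^2(S)$ is fixed. The eigenpairs of $\Lambda$ and $\hL$, in decreasing order, are $(\xi_j,e_j)$ and $(\hat\xi_j,\hat e_j)$. We also put
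\[
\hat\theta_j=\langle\theta,\hat e_j\rangle,\qquad \Theta(x)=\|1_{[0,x]}(\Lambda)\theta\|^2,\qquad \hat\Theta(x)=\|1_{[0,x]}(\hL)\theta\|^2 .
\]
Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are deterministic and independent of $n$. ``With high probability'' means with probability tending to one. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c>0$. We write $\sinc t=\sin t/t$.

The iterate $\hat\beta_m$ of \cite{GSS}, in exact arithmetic, minimizes $\|J^*\hat R-J^*\hat C_nJ\beta\|_{\mathcal H}^2$ over all $\beta=q(J^*\hat C_nJ)J^*\hat R$ with $q$ a polynomial of degree less than $m$. Let $\rho_m$ be the minimal value, $q_m$ the minimizing polynomial, and $p_m(x)=1-xq_m(x)$. Then $\hat\beta_m=T^{1/2}q_m(\hL)T^{1/2}\hat R$. For $\hat\xi_j>0$, the vectors $v_j=(n\hat\xi_j)^{-1/2}(\langle Z_i,\hat e_j\rangle)_{i\le n}$ are orthonormal in $\mathbb R^n$. With $\be=(\epsilon_1,\dots,\epsilon_n)^\top$, we have
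\begin{equation}\label{eq:rho}
\rho_m=\min_{\deg p\le m,\ p(0)=1}\ \sum_{\hat\xi_j>0}w_j\,p(\hat\xi_j)^2,\qquad w_j=\Big(\hat\xi_j\hat\theta_j+(\hat\xi_j/n)^{\frac12}\,v_j^\top\be\Big)^2 .
\end{equation}
In particular, $\rho_m$ is nonincreasing in $m$.

We now describe the problem that replaces \eqref{eq:rho} in the limit. Fix $s\in(0,\frac12)$ and $r>0$. Let $\mathcal B_\tau$ be the space of even entire functions of exponential type at most $\tau$ that are real and bounded on $\mathbb R$. Its members satisfy $|G(t)|\le\|G\|_\infty e^{\tau|\im t|}$, where $\|G\|_\infty$ is the supremum on $\mathbb R$. For $a\ge0$ define
\begin{gather*}
W_a(t)=t^{1-2s}+a\,t^{3+4r},\qquad \|G\|_a^2=\int_0^\infty G^2W_a\,dt,\\
E(a,\tau)=\inf\{\|G\|_a^2:G\in\mathcal B_\tau,\ G(0)=1\}.
\end{gather*}
For integers $l\ge1$ let $I_l=(l-1,l]$ and $[G]_l=\sup_{I_l}|G|+\sup_{I_l}|G'|$. The first part of the next lemma is a weighted Plancherel--P\'olya inequality, and the last part is classical.

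\begin{lemma}\label{lem:PW}
The following statements hold uniformly for bounded $a\ge0$ and $\tau\in[\frac12,2]$.
\begin{enumerate}
\item If $G\in\mathcal B_2$, then $\|G\|_\infty^2+\sum_{l\ge1}W_a(l)[G]_l^2\lesssim\|G\|_a^2$.
\item The infimum is attained at a unique $F_{a,\tau}$, and $\|G\|_a^2=E(a,\tau)+\|G-F_{a,\tau}\|_a^2$ for every competitor $G$. Moreover $E(a,\tau)\asymp1$, and $E(a,\cdot)$ is Lipschitz.
\item For $K\ge1$, $\sum_{l\ge K}W_a(l)[F_{a,\tau}]_l^2\lesssim1/K$.
\item For any $j$, the infimum is unchanged if $G$ must have type less than $\tau$ and be $O(|t|^{-j})$ on $\mathbb R$. Both $E(a,\tau)$ and $F_{a,\tau}$ are continuous in $(a,\tau)$, the latter for locally uniform convergence.
\item Let $\mathsf j_\nu(t)=\Gamma(\nu+1)(2/t)^\nu\mathrm J_\nu(t)$ be the normalized Bessel function. Then $F_{0,\tau}(t)=\mathsf j_{1-s}(\tau t)=O((1+t)^{s-3/2})$ for $t\ge0$, and $E(0,1)=2^{1-2s}(1-s)\Gamma(1-s)^2$.
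\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\Psi$ be a Schwartz function whose Fourier transform equals one on $[-3,3]$. Then $G=G*\Psi$ and $G'=G*\Psi'$, so $[G]_l^2\lesssim\int_0^\infty G(t)^2(1+|t-l|)^{-j}dt$ for every $j$. In particular, for $0<h<1$,
\[
\|G\|_\infty^2\lesssim\int_0^\infty G^2\,dt\le h\|G\|_\infty^2+h^{-1}\|G\|_a^2 .
\]
A small $h$ gives $\|G\|_\infty^2+\int_0^\infty G^2\lesssim\|G\|_a^2$. Since $W_a(l)\lesssim(1+W_a(t))(1+|t-l|)^{3+4r}$,
\begin{equation}\label{eq:loc}
W_a(l)[G]_l^2\lesssim\int_0^\infty G(t)^2(1+W_a(t))(1+|t-l|)^{-3}dt .
\end{equation}
Summing over $l$ proves (1).

(2) By (1), the members of $\mathcal B_\tau$ of finite norm form a Hilbert space on which $G\mapsto G(0)$ is bounded. This space contains $\sinc^j(t/(2j))$ for large $j$. The projection theorem gives the claims on $F_{a,\tau}$, and $E(a,\tau)\asymp1$ follows. For $\tau'\ge\tau$, dilation gives
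\begin{equation}\label{eq:dil}
(\tau/\tau')^{4+4r}E(a,\tau)\le E(a,\tau')\le E(a,\tau),
\end{equation}
which implies the Lipschitz property.

(3) Write $F=F_{a,\tau}$. The competitor $F(t)\sinc(2t/K)$ shows that
\[
E(a,\tau+2/K)\le E(a,\tau)-\frac34\int_K^\infty F^2W_a\,dt .
\]
By \eqref{eq:dil}, $\int_K^\infty F^2W_a\lesssim1/K$. Now sum \eqref{eq:loc} over $l\ge K$ and split the integral at $K/2$.

(4) For $0<h<1$, the function $F((1-h)t)\sinc^j(ht/(4j))$ has the required type and decay, and its squared norm is at most $(1-h)^{-4-4r}E(a,\tau)$. This proves the first claim, and hence the upper semicontinuity of $E$. Let $(a_i,\tau_i)\to(a,\tau)$. The functions $F_{a_i,\tau_i}$ form a normal family by (1). By Fatou's lemma and upper semicontinuity, each limit point is a minimizer for $(a,\tau)$, and $E(a_i,\tau_i)\to E(a,\tau)$. Uniqueness completes the argument.

(5) We use the Paley--Wiener theorem for the Hankel transform \cite{Gri}. For $\nu>-\frac12$, the map $f\mapsto\int_0^1f(u)\mathsf j_\nu(ut)u^{2\nu+1}du$ sends $L^2((0,1),u^{2\nu+1}du)$ onto the even entire functions of type at most one in $L^2((0,\infty),t^{2\nu+1}dt)$, and it multiplies norms by $2^\nu\Gamma(\nu+1)$. Take $\nu=-s$. The constraint becomes $\int_0^1f(u)u^{1-2s}du=1$. By the Cauchy--Schwarz inequality the optimal $f$ is the constant $2-2s$, whose image is $\mathsf j_{1-s}$. Other values of $\tau$ follow by dilation.
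\end{proof}

We abbreviate $E(a)=E(a,1)$ and $F_a=F_{a,1}$, and define
\begin{align*}
V(a)&=\int_0^\infty F_a^4\,\big(t^{3-2s}+2a\,t^{5+4r}\big)\,dt,\\
H(a)&=\int_0^\infty F_a^2\,\big((1-s)t^{1-2s}+(2+2r)a\,t^{3+4r}\big)\,dt .
\end{align*}
Part (3) gives $l^2[F_{a,\tau}]_l^2\lesssim l^{2s}$, and then, by dyadic summation,
\begin{equation}\label{eq:tail4}
\sum_{l>K}l^2W_a(l)[F_{a,\tau}]_l^4\lesssim K^{2s-1}.
\end{equation}
Thus $V$ and $H$ are finite, positive and continuous on $[0,\infty)$.

\section{The Main Results}\label{sec:main}
\noindent
The following three assumptions are in force for the rest of the paper.\vspace{1mm}

\noindent\textbf{Assumption 1.} (\textit{Decay Condition}) There are $D,s>0$ such that the numbers $u_j=D\xi_j^{-s}$ satisfy $\sup_j|u_j-j|<\infty$ and $\inf_j(u_{j+1}-u_j)>0$.\vspace{1mm}

This is stronger than the condition $\xi_j\asymp j^{-1/s}$ of \cite{GSS}. Its first half is a Weyl law with bounded remainder, and its second half is the spacing condition of Hall and Horowitz \cite{HH}. It forces $s<\frac12$, because $\sum_j\xi_j^{1/2}\le(\tr T\,\tr C)^{1/2}<\infty$. For Brownian motion on $[0,1]$ and the kernel $\min(t,t')$, it holds with $s=\frac14$ and $D=1/\pi$.\vspace{1mm}

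\noindent\textbf{Assumption 2.} (\textit{Fourth Moment Condition}) There is $c_0$ such that $\mathbb E\langle X,f\rangle^4\le c_0(\mathbb E\langle X,f\rangle^2)^2$ for all $f\in L^2(S)$.\vspace{1mm}

\noindent\textbf{Assumption 3.} (\textit{Noise Condition}) The noise is sub-Gaussian and has a bounded density.\vspace{1mm}

We consider two kinds of slopes, each with a regularity index $r>0$.
\begin{itemize}
\item[$(\mathrm S_r)$] \textit{Source condition}: $\theta=\Lambda^rg$ for some $g\in L^2(S)$. This implies $\Theta(x)=o(x^{2r})$ as $x\to0$.
\item[$(\mathrm P_r)$] \textit{Power law}: $\Theta(x)=Bx^{2r}(1+O(x^s))$ as $x\to0$, for some $B>0$.
\end{itemize}
For example, $\theta=\sum_j\pm j^{-1/2-r/s}e_j$ satisfies $(\mathrm P_r)$ for every choice of signs. Under $(\mathrm S_r)$ we put $B=0$.

Fix $\alpha>0$ and $\omega>0$. The stopping rule is that of \cite{GSS}, where $\omega>2$:
\[
m^*=\min\{m\ge0:\rho_m\le\Omega^2\},\qquad \Omega=\omega\,n^{-\frac{1+\alpha}{1+s+2\alpha}} .
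\]
Let $\kappa=D\sqrt\pi\,\Gamma(1+s)/\Gamma(\frac12+s)$. To a number $m>0$ of iterations we attach the quantities
\begin{equation}\label{eq:scales}
\begin{gathered}
b=\Big(\frac\kappa m\Big)^{\frac1s},\qquad \lambda=\lambda(m)=\Big(\frac{1+2s}{4sm}\Big)^2b,\qquad N=\lambda^{-s}\asymp m^{1+2s},\\
A=\frac{2\sigma^2Ds\,\lambda^{1-s}}n,\qquad a=\frac{4rB\lambda^{2+2r}}A,\qquad \mathcal E_n(m)=A\,E(a).
\end{gathered}
\end{equation}
Note that $m\asymp n^\gamma$ if and only if $\lambda\asymp n^{-1/(1+s+2\alpha)}$. The function $\mathcal E_n$ decreases continuously from $\infty$ to $0$. Let $m_n$ be the solution of $\mathcal E_n(m_n)=\Omega^2$. If $B=0$, Lemma~\ref{lem:PW}(5) gives $m_n=c_*n^\gamma$, where
\begin{equation}\label{eq:cstar}
c_*^{1+2s}=\kappa\Big(\frac{1+2s}{2s}\Big)^{2s}\Big(\frac{s(1-s)\Gamma(1-s)^2\sigma^2D}{\omega^2}\Big)^{\frac s{1-s}} .
\end{equation}
In general, writing $\lambda=\ell\,n^{-1/(1+s+2\alpha)}$, the equation for $m_n$ reads
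\[
2\sigma^2Ds\,\ell^{1-s}E(a)=\omega^2,\qquad a=\frac{2rB}{\sigma^2Ds}\,\ell^{1+s+2r}\,n^{-\frac{2(r-\alpha)}{1+s+2\alpha}} .
\]
Hence, for $r\ge\alpha$, the value of $a$ at $m_n$ has a limit $a_*$. If $B=0$ or $r>\alpha$, then $a_*=0$ and $m_n\sim c_*n^\gamma$. If $B>0$ and $r=\alpha$, then $a=a_*>0$ and $m_n/n^\gamma$ are both independent of $n$.

\begin{theorem}\label{thm:lln}
Suppose that Assumptions 1--3 and $(\mathrm S_\alpha)$ hold. Then $m^*/n^\gamma\to c_*$ in probability.
\end{theorem}

\begin{theorem}\label{thm:clt}
Suppose that Assumptions 1--3 hold, together with one of the following.
\begin{itemize}
\item[] Case I: $(\mathrm S_r)$ holds with $(1-s)(1+s+2r)>1+s+2\alpha$.
\item[] Case II: $(\mathrm P_r)$ holds with $r\ge\alpha$.
\end{itemize}
Then
\[
\frac{m^*-m_n}{m_n^{1/2-s}}\xrightarrow{\ d\ }\mathsf N(0,\Sigma^2),\qquad
\Sigma^2=\frac{\sqrt\pi\,\Gamma(1+s)}{\Gamma(\frac12+s)}\Big(\frac{1+2s}{4s}\Big)^{2s}\frac{s\,V(a_*)}{(1+2s)^2H(a_*)^2}.
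\]
In Case I, and in Case II with $r>\alpha$, the variance $\Sigma^2$ depends on $s$ alone.
\end{theorem}

Both theorems follow from the behaviour of the residual at a deterministic iteration.

\begin{theorem}\label{thm:res}
Suppose that Assumptions 1--3 hold, and let $m\asymp n^\gamma$ be a deterministic sequence of integers.
\begin{enumerate}
\item Under $(\mathrm S_\alpha)$, $\rho_m/A\to E(0)$ in probability.
\item In Cases I and II, if $a\to a_\infty$, then $\sqrt{DsN}\,\big(\rho_m/A-E(a)\big)\xrightarrow{d}\mathsf N(0,V(a_\infty))$.
\end{enumerate}
\end{theorem}

We first fix some notation, which is also used in Section~\ref{sec:supp}. Choose $\mu\in(\frac12+s,1)$ and put
\[
M=\lceil m^\mu\rceil,\qquad L=\lceil\log^2n\rceil,\qquad \delta=2L/M,\qquad d_l=l\log^2n/m .
\]
Then $\delta=o(N^{-1/2})$, $d_M\to0$ and $\lambda M^2\log^2n\to0$. In Case I we take $\mu$ so close to $\frac12+s$ that
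\begin{equation}\label{eq:caseI}
n(\lambda M^2)^{1+s+2r}\lesssim1 .
\end{equation}
This is possible because $\lambda m^{1+2s}\asymp\lambda^{1-s}$. The function
\[
\phi(w)=2s\int_1^\infty\arcsin(w/\sqrt y)\,y^{-1-s}dy,\qquad |w|<1,
\]
is odd and analytic, with $\phi'(0)=4s/(1+2s)$. Using its local inverse, we define for complex $|t|\le4M$ and large $n$
\begin{equation}\label{eq:x}
x(t)=b\,\big(\phi^{-1}(t/m)\big)^2=\lambda t^2\big(1+O(|t|^2/m^2)\big).
\end{equation}
This is a univalent function of $t^2$, with derivative $\lambda(1+O(|t|^2/m^2))$ in that variable. For $0<\hat\xi_j\le x(4M)$ define $t_j>0$ by $x(t_j)=\hat\xi_j$. Let $\hat\nu$ be the measure on $(0,M]$ with mass $w_j/A$ at each $t_j\le M$. Expanding the square in \eqref{eq:rho} gives $\hat\nu=\nu_0+\nu_1+\zeta_0+\zeta_1$, where the four masses at $t_j$ are, in this order,
\[
\frac{\sigma^2\hat\xi_j}{nA},\qquad \frac{\hat\xi_j^2\hat\theta_j^2}A,\qquad \frac{\hat\xi_j\big((v_j^\top\be)^2-\sigma^2\big)}{nA},\qquad \frac{2\hat\xi_j^{3/2}\hat\theta_j\,v_j^\top\be}{\sqrt n\,A}.
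\]

\begin{proof}[Proof of Theorem~\ref{thm:res}]
In Case II put $\nu^\circ=\hat\nu$ and $\zeta=\zeta_0+\zeta_1$. Under a source condition, where $a=0$, put $\nu^\circ=\nu_0+\zeta_0$ and $\zeta=\zeta_0$. In all cases $a$ is bounded. Let $\vartheta=\nu^\circ-W_a(t)\,dt$ on $(0,M]$. We work on the events of Lemmas~\ref{lem:cells} and~\ref{lem:transfer}. By Lemma~\ref{lem:cells}, every interval $I\subset I_l$ with $l\le M$ satisfies
\begin{equation}\label{eq:three}
\begin{gathered}
|\vartheta(I)-\zeta(I)|\lesssim d_lW_a(l),\qquad |\vartheta(I)|\lesssim d_l^{1/2}W_a(l),\\
\nu^\circ(I)-\hat\nu(I)\lesssim d_lW_a(l).
\end{gathered}
\end{equation}
The last bound is trivial in Case II. Otherwise its left side is $-\nu_1(I)-\zeta_1(I)$, and we use $c\sqrt{uv}-v\le c^2u/4$.

We convert these bounds into bounds on integrals as follows. If a signed measure gives mass at most $h$ in modulus to every subinterval of $I_l$, integration by parts bounds its integral of $G_1G_2$ over $I_l$ by $h[G_1]_l[G_2]_l$. If the masses are only bounded above by $h$, its integral of $G^2$ is at most $h[G]_l^2$. Indeed, integrate the mass of $\{G^2>u\}\cap I_l$ over $u>0$. The integral of the number of components of this set is at most $\sup_{I_l}G^2+\int_{I_l}|(G^2)'|$.

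Let $F_+=F_{a,1+2\delta}$ and $F_-=F_{a,1-\delta}$. Lemma~\ref{lem:PW}(3) and $s<\frac12$ give
\begin{equation}\label{eq:small}
\sum_{l\le M}d_lW_a(l)[F_\pm]_l^2\lesssim\frac{\log^3n}m=o(N^{-\frac12}).
\end{equation}
Therefore, by \eqref{eq:three} and Lemma~\ref{lem:PW}(2),
\begin{equation}\label{eq:Fpm}
\|F_\pm\|_a^2+\int F_\pm^2\,d\vartheta=E(a)+\int F_\pm^2\,d\zeta+o(N^{-\frac12}).
\end{equation}

\noindent\textit{Lower bound:} Let $G$ be the function of Lemma~\ref{lem:transfer}(2), and put $\tilde G=G-F_+$. Up to negligible terms, and for a constant $c$,
\begin{align*}
\frac{\rho_m}A&\ge\int G^2d\hat\nu\ge\|G\|_a^2+\int G^2d\vartheta-c\sum_{l\le M}d_lW_a(l)[G]_l^2\\
&=\|F_+\|_a^2+\|\tilde G\|_a^2+\int(F_+^2+2F_+\tilde G+\tilde G^2)\,d\vartheta-c\sum_{l\le M}d_lW_a(l)[G]_l^2 .
\end{align*}
We use \eqref{eq:three}, \eqref{eq:small} and Lemma~\ref{lem:PW}(1) on the error terms. The last sum is at most $o(N^{-1/2})+o(1)\|\tilde G\|_a^2$. Next, $|\int\tilde G^2d\vartheta|\lesssim d_M^{1/2}\|\tilde G\|_a^2$. Finally, by the Cauchy--Schwarz inequality,
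\[
\Big|\int F_+\tilde G\,d\vartheta\Big|\lesssim\sum_{l\le M}d_l^{\frac12}W_a(l)[F_+]_l[\tilde G]_l\le o(N^{-\frac14})\|\tilde G\|_a .
\]
Half of $\|\tilde G\|_a^2$ absorbs these terms up to $o(N^{-1/2})$. With \eqref{eq:Fpm}, this gives
\begin{equation}\label{eq:lower}
\frac{\rho_m}A\ge E(a)+\int F_+^2\,d\zeta+\frac12\|G-F_+\|_a^2-o(N^{-\frac12}).
\end{equation}

\noindent\textit{The random term:} Suppose that $a\to a_\infty$. We claim that, for either sign,
\begin{equation}\label{eq:Q}
\sqrt{DsN}\int F_\pm^2\,d\zeta\xrightarrow{\ d\ }\mathsf N(0,V(a_\infty)).
\end{equation}
We argue conditionally on the predictors, using only parts (1) and (2) of Lemma~\ref{lem:cells}, which do not involve the noise. The left side of \eqref{eq:Q} has the form $\be^\top\mathbf Q\be-\sigma^2\tr\mathbf Q+\mathbf q^\top\be$. Since $\sigma^2\lambda/(nA)=1/(2DsN)$,
\begin{equation}\label{eq:var}
2\sigma^4\|\mathbf Q\|_{HS}^2+\sigma^2\|\mathbf q\|^2=\int F_\pm(t)^4\,\frac{x(t)}\lambda\,(d\nu_0+2\,d\nu_1).
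\end{equation}
Here $\mathbf q$ and $\nu_1$ are present only in Case II. The variance of any such form is bounded by a constant times the left side of \eqref{eq:var}. By \eqref{eq:tail4}, the part coming from $t>K$ has variance $O(K^{2s-1})$. It therefore suffices to treat the part coming from $(0,K]$ for a fixed integer $K$, and then to let $K\to\infty$. For this part, the quantity \eqref{eq:var} converges to the integral over $(0,K]$ in the definition of $V(a_\infty)$, by Lemmas~\ref{lem:cells} and~\ref{lem:PW}(4).

Consider the leverages
\[
h_i=\sum_j\frac{\hat\xi_j}{\hat\xi_j+\lambda}v_{j,i}^2=\frac1n\big\|(\hL+\lambda)^{-\frac12}Z_i\big\|^2 .
\]
Lemma~\ref{lem:spec} and \eqref{eq:mom} give $\sum_ih_i^2=O_P(N^2/n)=o_P(1)$. For the truncated form, with constants depending on $K$, the eigenvalue of $\mathbf Q$ at $v_j$ is $O(N^{-1/2}\hat\xi_j/(\hat\xi_j+\lambda))$, and
\[
(\mathbf q^\top v_j)^2\lesssim\frac{\hat\xi_j}{\hat\xi_j+\lambda}\cdot\frac{\hat\xi_j^2\hat\theta_j^2}A\,1_{\{t_j\le K\}} .
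\]
Hence $\|\mathbf Q\|_{op}\to0$ and $0\le\mathbf Q_{ii}\lesssim h_i$. By the Cauchy--Schwarz inequality, $\mathbf q_i^2\lesssim h_i\nu_1((0,K])\lesssim h_i$. The diagonal terms thus have vanishing variance. What remains is a multilinear polynomial of degree two in which the influence of $\epsilon_i$ is $O(\mathbf q_i^2+\|\mathbf Q\|_{op}^2)$, which tends to zero uniformly in $i$.

We apply the invariance principle \cite[Theorem 2.1]{MOO}. It concerns multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. If the largest influence tends to zero, replacing the variables by standard Gaussians changes the distribution function by $o(1)$, uniformly. After this replacement we restore the diagonal terms and diagonalize $\mathbf Q$. We obtain a sum $\sum_j(k_j(g_j^2-1)+k_j'g_j)$ with independent standard Gaussians $g_j$ and $\max_j|k_j|\to0$. The logarithm of its characteristic function at $u$ is
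\[
\sum_j\Big(-\tfrac12\log(1-2iuk_j)-iuk_j-\frac{u^2k_j'^2}{2(1-2iuk_j)}\Big)=-\frac{u^2}2\sum_j(2k_j^2+k_j'^2)+o(1).
\]
This proves \eqref{eq:Q}.\vspace{1mm}

\noindent\textit{Upper bound in Cases I and II:} Lemma~\ref{lem:transfer}(1), applied to $F_-$, and \eqref{eq:Fpm} give
\begin{equation}\label{eq:upper}
\frac{\rho_m}A\le E(a)+\int F_-^2\,d\zeta+\int F_-^2\,d(\hat\nu-\nu^\circ)+o(N^{-\frac12}).
\end{equation}
In Case II the second integral vanishes. In Case I we have $\hat\nu-\nu^\circ=\nu_1+\zeta_1$ and $F_-(t)^2\lesssim(1+t)^{2s-3}$. Summing Lemma~\ref{lem:cells}(3) over dyadic blocks and using \eqref{eq:caseI}, we get
\[
\int F_-^2\,d\nu_1\lesssim n\lambda^{1+s+2r}M^{1+2s+4r}+\lambda M\log^2n\lesssim\frac1M=o(N^{-\frac12}).
\]
The conditional variance of $\int F_-^2d\zeta_1$ is $O(N^{-1}\int t^2F_-^4\,d\nu_1)=o(1/N)$, because $tF_-(t)$ is bounded. So the second integral in \eqref{eq:upper} is $o_P(N^{-1/2})$. By \eqref{eq:lower}, \eqref{eq:Q} and \eqref{eq:upper}, the variable $\sqrt{DsN}(\rho_m/A-E(a))$ lies with high probability between two variables that both converge in law to $\mathsf N(0,V(a_\infty))$. This proves (2).\vspace{1mm}

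\noindent\textit{Upper bound under $(\mathrm S_\alpha)$:} Fix $h>0$. By Lemma~\ref{lem:PW}(4), there is a fixed $G_h$ of type less than one with $G_h(0)=1$, $\|G_h\|_0^2\le E(0)+h$ and $G_h(t)^2\lesssim(1+t)^{-6-4\alpha}$. Lemma~\ref{lem:cells}(3) gives $\nu_1((0,l])=o(1)\,l^{4+4\alpha}$ uniformly in $l\le M$, so $\int G_h^2\,d\nu_1\to0$. Also $\int G_h^2\,d\nu^\circ\le E(0)+h+o(1)$ by \eqref{eq:three}. The triangle inequality gives $\|G_h\|_{L^2(\hat\nu)}\le\|G_h\|_{L^2(\nu^\circ)}+\|G_h\|_{L^2(\nu_1)}$. Lemma~\ref{lem:transfer}(1) now yields $\rho_m/A\le E(0)+h+o(1)$. Together with \eqref{eq:lower} and \eqref{eq:Q}, this proves (1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
By monotonicity, $\{m^*\le m\}=\{\rho_m\le\Omega^2\}$. For $m=\lfloor cn^\gamma\rfloor$, Theorem~\ref{thm:res}(1) gives $\rho_m/\Omega^2\to(c_*/c)^{(1-s)(1+2s)/s}$ in probability. So $\mathbb P(m^*\le m)$ tends to one if $c>c_*$, and to zero if $c<c_*$.
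\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $N_n=\lambda(m_n)^{-s}$, fix $y\in\mathbb R$, and put $m=\lfloor m_n(1+yN_n^{-1/2})\rfloor$. Since $N_n^{1/2}=o(m_n)$,
\[
\log\frac{\lambda(m_n)}{\lambda(m)}=\frac{1+2s}s\,(y+o(1))\,N_n^{-\frac12},
\]
and the value of $a$ at $m$ also tends to $a_*$. The number $\mathcal E_n(m)$ is the minimum of
\[
\int_0^\infty G^2\Big(\frac{2\sigma^2Ds}n\lambda^{1-s}t^{1-2s}+4rB\lambda^{2+2r}t^{3+4r}\Big)dt
\]
over $G\in\mathcal B_1$ with $G(0)=1$. Insert the minimizer for $m$ into the problem for $m_n$, and conversely. By the continuity of $H$,
\[
\frac{\Omega^2-\mathcal E_n(m)}A=\frac{1+2s}s\,\big(H(a_*)y+o(1)\big)N_n^{-\frac12}.
\]
By Theorem~\ref{thm:res}(2), $\mathbb P(m^*\le m)=\mathbb P(\rho_m\le\Omega^2)$ converges to the standard normal distribution function evaluated at $y(1+2s)H(a_*)\sqrt{D/(sV(a_*))}$. Thus $N_n^{1/2}(m^*/m_n-1)$ is asymptotically centred normal, with variance $sV(a_*)/(D(1+2s)^2H(a_*)^2)$. It remains to substitute $N_n=\kappa^{-1}(4s/(1+2s))^{2s}m_n^{1+2s}$.
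\end{proof}

Under deterministic noise, no a priori choice of the number of iterations makes CG a regularization method \cite{ELP}. In our setting an a priori choice works.

\begin{corollary}
Suppose that Assumptions 1--3 and $(\mathrm S_\alpha)$ hold. For every deterministic sequence of integers $m\asymp n^\gamma$,
\[
\|\hat\beta_m-\beta^*\|_{\mathcal H}=O_P\big(n^{-\frac\alpha{1+s+2\alpha}}\big).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:lower}, \eqref{eq:Q} and Theorem~\ref{thm:res}(1), the function $G$ of Lemma~\ref{lem:transfer}(2) satisfies $\|G\|_\infty\lesssim\|G\|_0\lesssim1$ with high probability. Then $p_m(x(t))$ is bounded on the complex unit disc, and Cauchy's estimate for its second derivative gives $|p_m'(0)|\lesssim1/\lambda$. The zeros of $p_m$ are positive \cite{BK}. So there is $u\le\lambda$ with $u\asymp\lambda$ such that $0\le p_m\le1$ and $0\le q_m\le1/u$ on $[0,u]$.

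We now use the standard spectral splitting, as in \cite{BK,GSS}. Let $f=\frac1n\sum_i\epsilon_iZ_i$. The error $q_m(\hL)T^{1/2}\hat R-\theta$ equals $q_m(\hL)f-p_m(\hL)\theta$ on the spectral subspace of $[0,u]$. On the complement it equals $\hL^{-1}(f-p_m(\hL)T^{1/2}\hat R)$. Hence
\[
\|\hat\beta_m-\beta^*\|_{\mathcal H}^2\lesssim\lambda^{-1}\big\|(\hL+\lambda)^{-\frac12}f\big\|^2+\hat\Theta(\lambda)+\lambda^{-2}\rho_m .
\]
We have $\mathbb E\|(\Lambda+\lambda)^{-1/2}f\|^2\lesssim N/n$, so the first term is $O_P(N/(n\lambda))$ by Lemma~\ref{lem:spec}. The same lemma gives $\hat\Theta(\lambda)\lesssim\Theta(4\lambda)+N\log^2n/n$. Finally $\rho_m=O_P(A)$. All three terms are therefore $O_P(\lambda^{2\alpha})$.
\end{proof}

The rate in the corollary is the minimax rate in the RKHS norm \cite{GSS2}. The exponent $\gamma$ is the one suggested by the upper bound arguments of \cite{Hanke,BCT}. Theorems~\ref{thm:lln} and~\ref{thm:clt} show that it is attained on each admissible problem, and they identify the constant and the fluctuations. The effective dimension $N$ of the problem is of order $(m^*)^{1+2s}$. In the Brownian example, $m^*$ is of order $n^{2/(15+24\alpha)}$, and in Cases I and II its fluctuations are of order $(m^*)^{1/4}$.

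We note the limits of these results. They concern a fixed slope and exact arithmetic. We do not prove a central limit theorem under $(\mathrm S_\alpha)$ alone, and we do not treat spectra that only satisfy $\xi_j\asymp j^{-1/s}$.

\section{Supplementary Results}\label{sec:supp}
\noindent
Throughout this section $m\asymp n^\gamma$, and we use the notation of Section~\ref{sec:main}. Put $\eta=n^{-1/2}\log n$. Since $s<\frac12$, the exponent in $(Nm)^2/n\asymp\lambda^{1+2\alpha-s-2s/(1+2s)}$ is positive. Hence
\begin{equation}\label{eq:eta}
\eta Nm\to0 .
\end{equation}
For $y>0$ let $\Delta_y=(\Lambda+y)^{-1/2}(\hL-\Lambda)(\Lambda+y)^{-1/2}$. A number is \emph{dyadic} if it is an integer power of two.

\begin{lemma}\label{lem:spec}
With high probability, $\Lambda+\lambda\preceq2(\hL+\lambda)$, and $|\hat\xi_j-\xi_j|\lesssim\eta j\xi_j$ for all $j$. Moreover, for all dyadic $y\in[\lambda/m,2b]$,
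\[
\|\Delta_y\|_{op}\le\eta y^{-s},\qquad \big\|1_{[0,y]}(\hL)1_{(2y,\infty)}(\Lambda)\theta\big\|\le\eta y^{-\frac s2}.
\]
\end{lemma}

\begin{proof}
By Assumption 2 and Minkowski's inequality,
\begin{equation}\label{eq:mom}
\mathbb E\big\|(\Lambda+y)^{-\frac12}Z_1\big\|^4\le c_0\big(\tr\Lambda(\Lambda+y)^{-1}\big)^2\lesssim y^{-2s}.
\end{equation}
Computing variances of sums of independent terms, we obtain, for fixed $f$,
\begin{equation}\label{eq:mom2}
\mathbb E\|\Delta_y\|_{HS}^2\lesssim\frac{y^{-2s}}n,\qquad \mathbb E\big\|(\Lambda+y)^{-\frac12}(\hL-\Lambda)f\big\|^2\lesssim\frac{y^{-s}}n\langle f,\Lambda f\rangle .
\end{equation}
By Markov's inequality, the bound $\|\Delta_y\|_{op}\le\eta y^{-s}$ fails with probability $O(\log^{-2}n)$. With high probability it therefore holds at $y=\lambda$ and at all dyadic $y$ between $\min(\xi_n,\lambda/m)$ and $2\xi_1$. The case $y=\lambda$ gives the first claim. The min-max principle gives $|\hat\xi_j-\xi_j|\le\|\Delta_y\|_{op}(\xi_j+y)$; when $\|\Delta_y\|_{op}>1$, the lower bound follows from $\hat\xi_j\ge0$. Taking $y\asymp\xi_j$ proves the eigenvalue bound for $j\le n$. For $j>n$ it is trivial, since $\hat\xi_j=0$.

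For the last claim let $\hat P=1_{[0,y]}(\hL)$ and $f_i=\Lambda^{-i}1_{(2y,\infty)}(\Lambda)\theta$. Iterating the identity $f_i=\hL f_{i+1}-(\hL-\Lambda)f_{i+1}$ gives
\[
\hat Pf_0=-\sum_{i\ge0}\hL^i\hat P(\hL-\Lambda)f_{i+1},
\]
since the remainder after $i$ steps has norm at most $2^{-i}\|\theta\|$. By \eqref{eq:eta}, $\|\Delta_y\|_{op}\le\frac12$, so $\|\hat P(\Lambda+y)^{1/2}\|_{op}\le2\sqrt y$. Thus
\[
\|\hat Pf_0\|\le2\sum_{i\ge0}y^{i+\frac12}\big\|(\Lambda+y)^{-\frac12}(\hL-\Lambda)f_{i+1}\big\| .
\]
We have $\|\Lambda^{1/2}f_{i+1}\|\le(2y)^{-i-1/2}\|\theta\|$. By \eqref{eq:mom2}, the right side has second moment $O(y^{-s}/n)$. Markov's inequality and a union bound over $y$ finish the proof.
\end{proof}

The next lemma compares the data with the weight $W_a$ on each cell $I_l$.

\begin{lemma}\label{lem:cells}
With high probability, the following bounds hold for all $l\le M$ and all intervals $I\subset I_l$.
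\begin{enumerate}
\item $|\nu_0(I)-\int_IW_0\,dt|\lesssim d_lW_0(l)$.
\item Under $(\mathrm P_r)$ with $r\ge\alpha$, $|\nu_1(I)-a\int_It^{3+4r}dt|\lesssim d_lW_a(l)$.
\item $\nu_1((0,l])\lesssim n\lambda^{1+s}l^4\,\Theta(8\lambda l^2)+\lambda l^{4-2s}\log^2n$.
\item $|\zeta_0(I)|\lesssim d_l^{1/2}W_0(l)$ and $|\zeta_1(I)|\lesssim(d_lW_0(l)\nu_1(I))^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{lem:spec}.

(1) We have $\hat\xi_j=(D/j)^{1/s}(1+O(1/j+\eta j))$. Since $1/s>2$,
\[
\sum_{i>j}\hat\xi_i=\frac s{1-s}D^{\frac1s}j^{1-\frac1s}+O\big(j^{-\frac1s}+\eta j^{2-\frac1s}\big).
\]
Let $0<x\le b$, define $j$ by $\hat\xi_{j+1}\le x<\hat\xi_j$, and let $c$ be a small constant. If $j\le c/\eta$, then $x=(D/j)^{1/s}(1+O(1/j+\eta j))$, and the sum equals $\frac{Ds}{1-s}x^{1-s}+O(x+\eta x^{1-2s})$. If $j>c/\eta$, both the sum and $x^{1-s}$ are $O(\eta^{1/s-1})$, which is $O(\eta\lambda^{1-2s})$. Using $x^s\lesssim1/m$ and \eqref{eq:eta}, we get in both cases
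\[
\sum_{\hat\xi_i\le x}\hat\xi_i=\frac{Ds}{1-s}x^{1-s}+O\Big(\frac{(x+\lambda)^{1-s}}m\Big).
\]
Multiply by $\sigma^2/(nA)$ and substitute $x=x(t)$ with $t\in I_l$. The error becomes $O(lW_0(l)/m)$. By \eqref{eq:x}, the main term has derivative $W_0(t)(1+O(t^2/m^2))$. This proves (1).

(2) Let $\lambda/m\le x\le b$, and let $y$ be dyadic with $y/2<x\le y$. Put
\[
h=m^{-1}\max(1,\lambda/y)\le1,\qquad \theta'=1_{[0,2y]}(\Lambda)\theta .
\]
By \eqref{eq:eta}, $\|\Delta_y\|_{op}=o(h)$. Let $\pi_0$ and $\pi_1$ be the spectral measures of $\Lambda$ and $\hL$ at $\theta'$. They have the same total mass, which is $O(y^{2r})$. Since $y^s\lesssim h$, condition $(\mathrm P_r)$ gives $\pi_0([x-v,x+v])\lesssim y^{2r-1}v$ for $v\ge hy$.

For $z=x+iv$ with $v\ge hy$, put
\[
\psi_0=(\Lambda+y)^{\frac12}(\Lambda-z)^{-1}\theta',\qquad \psi_1=(\Lambda+y)^{\frac12}(\hL-z)^{-1}\theta' .
\]
Then $\|\psi_0\|^2\le3y\int|\xi-z|^{-2}d\pi_0(\xi)\lesssim y^{2r}\min(1/v,y/v^2)$. The resolvent identity reads
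\[
\psi_1=\psi_0-(\Lambda+y)(\Lambda-z)^{-1}\Delta_y\psi_1,
\]
and $\|(\Lambda+y)(\Lambda-z)^{-1}\|_{op}\le4/h$. So $\|\psi_1\|\le2\|\psi_0\|$. It follows that
\begin{gather*}
\pi_1([x-v,x+v])\le2v^2\|\psi_1\|^2/y\lesssim y^{2r-1}v,\\
\Big|\int\frac{d(\pi_1-\pi_0)(\xi)}{\xi-z}\Big|\le\|\Delta_y\|_{op}\|\psi_0\|\|\psi_1\|\lesssim hy^{2r}\min\Big(\frac1v,\frac y{v^2}\Big).
\end{gather*}
We now use the usual smoothing argument for Stieltjes transforms. The identity $\int_{hy}^\infty\operatorname{Re}(\xi-z)^{-1}dv=\arctan((\xi-x)/(hy))$ gives
\[
1_{\{\xi\le x\}}=\frac12-\frac1\pi\int_{hy}^\infty\operatorname{Re}\frac1{\xi-z}\,dv+O\Big(\min\Big(1,\frac{hy}{|\xi-x|}\Big)\Big).
\]
Integrating against $\pi_1-\pi_0$ yields $|\pi_1([0,x])-\Theta(x)|\lesssim hy^{2r}\log n$. The contribution of $\theta-\theta'$ is controlled by Lemma~\ref{lem:spec}:
\[
|\hat\Theta(x)-\pi_1([0,x])|\lesssim\eta y^{r-\frac s2}+\eta^2y^{-s}.
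\]
Let $\Xi(u)=u^{2r}+u^{-1-s}/n$. Since $(x+\lambda)^{1/2}\lesssim b^{1/2}\lesssim1/m$, these bounds and $(\mathrm P_r)$ imply
\begin{equation}\label{eq:Theta}
|\hat\Theta(x)-Bx^{2r}|\lesssim\frac{\log^2n}m\cdot\frac{x+\lambda}x\,\Xi(x+\lambda).
\end{equation}
This also holds for $0<x<\lambda/m$, because $\hat\Theta(x)\le\hat\Theta(\lambda)\lesssim\Xi(\lambda)$. Integration by parts and \eqref{eq:Theta} give
\begin{align*}
\sum_{\hat\xi_j\le x}\hat\xi_j^2\hat\theta_j^2&=x^2\hat\Theta(x)-2\int_0^xu\,\hat\Theta(u)\,du\\
&=\frac{rB}{r+1}x^{2r+2}+O\Big(\frac{\log^2n}m(x+\lambda)^2\,\Xi(x+\lambda)\Big).
\end{align*}
Divide by $A$ and substitute $x=x(t)$ with $t\in I_l$. The error is $O(d_lW_a(l))$, and the main term has derivative $at^{3+4r}(1+O(t^2/m^2))$. This proves (2).

(3) Take a dyadic $y\in[x(l),2x(l))$, so that $2y\le8\lambda l^2$. Then $\nu_1((0,l])\le y^2\hat\Theta(y)/A$, and Lemma~\ref{lem:spec} gives $\hat\Theta(y)\le2\Theta(2y)+2\eta^2y^{-s}$.

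(4) Condition on the predictors. The Hanson--Wright inequality \cite{RV} states that, for a fixed symmetric matrix $\mathbf Q$, with probability at least $1-2e^{-u}$,
\[
|\be^\top\mathbf Q\be-\sigma^2\tr\mathbf Q|\lesssim\sqrt u\,\|\mathbf Q\|_{HS}+u\|\mathbf Q\|_{op}.
\]
The matrix of $\zeta_0(I)$ satisfies $\|\mathbf Q\|_{op}\lesssim l^2/N$ and $\|\mathbf Q\|_{HS}^2\lesssim\nu_0(I)l^2/N$. The variable $\zeta_1(I)$ is sub-Gaussian with variance proxy $O(\nu_1(I)l^2/N)$. The intervals select at most $n^2$ different nonempty sets of eigenvalues, so we may take $u=3\log n$ in a union bound. The claims follow from $\nu_0(I)\lesssim W_0(l)$ and
\[
l^2\log n/N\asymp(l/m)^{1+2s}W_0(l)\log n\lesssim d_lW_0(l).\qedhere
\]
\end{proof}

We next select $m+1$ sample eigenvalues that are good interpolation nodes. They follow the constrained equilibrium measure of the spectrum. The representation of that measure as a superposition of arcsine laws is taken from \cite{KVA,BeK}; we verify the properties we need directly.

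\begin{lemma}\label{lem:nodes}
With high probability there are eigenvalues $z_1>\dots>z_{m+1}\gtrsim\lambda$ of $\hL$ such that, with $\Pi(z)=\prod_l(1-z/z_l)$, the following statements hold for complex $|t|\le4M$.
\begin{enumerate}
\item If $\deg p\le m$, then $|p(x(t))|\le n^{O(1)}e^{|\im t|}\max_l|p(z_l)|$.
\item If $\min_l|x(t)-z_l|\ge\lambda/n$, then $|\Pi(x(t))|\ge n^{-O(1)}e^{|\im t|}$.
\item $|\Pi(\hat\xi_j)|\le n^{O(1)}$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{The equilibrium measure:} Let $\mathsf a_y$ be the probability measure on $(0,y)$ with density $1/(\pi\sqrt{\xi(y-\xi)})$, and put
\[
\varsigma=\kappa s\int_b^\infty\mathsf a_y\,y^{-1-s}dy .
\]
Its total mass is $\kappa b^{-s}=m$. By the beta integral and the choice of $\kappa$,
\[
\kappa s\int_\xi^\infty\frac{y^{-1-s}\,dy}{\pi\sqrt{\xi(y-\xi)}}=Ds\,\xi^{-1-s}.
\]
So the density $\varsigma'$ satisfies $\varsigma'(\xi)\le Ds\xi^{-1-s}$, with equality for $\xi\ge b$. In particular $\kappa>D$. Treating $\xi\le b/2$ and $\xi>b/2$ separately, we also get
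\begin{equation}\label{eq:dens}
\varsigma'(\xi)\lesssim m(b\xi)^{-\frac12},\qquad \xi\varsigma'(\xi)\lesssim m .
\end{equation}
Since $\mathsf a_y((0,\xi))=\frac2\pi\arcsin\sqrt{\xi/y}$, we have $\varsigma((0,x(t)))=t/\pi$ for $0\le t\le4M$.

The integral $\int\log|1-z/\xi|\,d\mathsf a_y(\xi)$ is the Green function of the complement of $[0,y]$, namely $2|\im\arcsin\sqrt{z/y}|$. It is nonnegative and vanishes on $[0,y]$. Moreover, $\im\arcsin w$ has the sign of $\im w$ for $|w|<1$. Hence $U(z)=\int\log|1-z/\xi|\,d\varsigma(\xi)$ satisfies
\begin{equation}\label{eq:U}
U\ge0,\qquad U(x(t))=|\im t|,\qquad U(z)\lesssim1\ \text{ for }0\le z\le b(1+O(1/m)).
\end{equation}
For the last bound, only $y\in(b,z)$ contributes, and these $y$ carry mass $O(1)$.\vspace{1mm}

\noindent\textit{Choice of the nodes:} The function $f(u)=\varsigma(((D/u)^{1/s},\infty))$ increases from $0$ to $m$. It satisfies $f'\le1$ and $uf'(u)\lesssim m$, and $f(u)=u$ for $u\le Dm/\kappa$. Put
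\[
j_l=\lceil f^{-1}(l)\rceil\quad(1\le l\le m-1),\qquad j_m=2j_{m-1},\qquad j_{m+1}=3j_{m-1},\qquad z_l=\hat\xi_{j_l}.
\]
Since $f^{-1}(m-1)=Dx(\pi)^{-s}\asymp N$, all these indices are $O(N)$. By Lemma~\ref{lem:spec} and \eqref{eq:eta},
\begin{equation}\label{eq:zl}
Dz_l^{-s}=u_{j_l}\big(1+o(1/m)\big).
\end{equation}
The bounds on $f'$ give $j_{l+1}-j_l\ge1$ and $j_{l+1}-j_l\gtrsim j_l/m$. Together with Assumption 1 and \eqref{eq:zl}, they yield
\begin{equation}\label{eq:count}
z_l/z_{l+1}-1\gtrsim1/m,\qquad \varsigma((z_l,\infty))=f(Dz_l^{-s})=l+O(1).
\end{equation}
Finally, $j_l=l$ for $l\le Dm/\kappa$. So every sample eigenvalue is either a node or at most $b(1+O(1/m))$.\vspace{1mm}

\noindent\textit{Estimation of $\Pi$:} Let $h=n^{-c}$, with $c$ so large that $h\le\lambda/n$ and the points $0,z_1,\dots,z_{m+1}$ are more than $2h$ apart. For $|z|\le2\xi_1$ put
\[
g_z(\xi)=\log\frac{\max(|\xi-z|,h)}{\max(\xi,h)} .
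\]
This function tends to zero at infinity and has total variation $O(\log n)$ on $(0,\infty)$. By \eqref{eq:count}, the counting function of the nodes differs from the distribution function of $\varsigma$ by $O(1)$. By \eqref{eq:dens}, $\int g_z\,d\varsigma=U(z)+O(1)$ if $c$ is large enough. Integration by parts therefore gives
\[
\sum_lg_z(z_l)=U(z)+O(\log n).
\]
The exponential of the left side is at least $|\Pi(z)|$, with equality if $z$ has distance at least $h$ from the nodes. With \eqref{eq:U}, this proves (2) and (3). The same exponential is at least $h|\Pi(z)/(z-z_l)|$, with equality in the limit $z\to z_l$. Hence
\[
\Big|\frac{\Pi(z)}{z-z_l}\Big|\le n^{O(1)}e^{U(z)},\qquad |\Pi'(z_l)|\ge n^{-O(1)}e^{U(z_l)}\ge n^{-O(1)} .
\]
Lagrange's interpolation formula now gives (1).
\end{proof}

We can now prove the transference principle. It uses the multiplier $\chi(t)=\sinc^L(2t/M)$, a classical device for localizing cardinal series. We have $\chi\in\mathcal B_\delta$, $\chi(0)=\|\chi\|_\infty=1$, $\chi\to1$ uniformly on the complex unit disc, and
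\begin{equation}\label{eq:chi}
|\chi(t)|\le\Big(\frac M{2|t|}\Big)^Le^{\delta|\im t|}.
\end{equation}
Note that $n^{O(1)}2^{-L}$ is negligible.

\begin{lemma}\label{lem:transfer}
With high probability, both of the following statements hold.
\begin{enumerate}
\item If $G\in\mathcal B_{1-\delta}$, $G(0)=1$ and $\|G\|_\infty\le n$, then $\rho_m/A\le\int G^2d\hat\nu$ up to a negligible term.
\item There is $G\in\mathcal B_{1+2\delta}$ with $G(0)=1$ such that $\int G^2d\hat\nu\le\rho_m/A$ up to a negligible term. Moreover, $\int_M^\infty G^2W_a\,dt$ is negligible, and so is $G(t)-\chi(t)^2p_m(x(t))$ for complex $|t|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{lem:nodes}. Since $\sum_jw_j=\|T^{1/2}\hat R\|^2=O_P(1)$, we may assume that $\sum_jw_j\le n$.

(1) There are at most $n$ points $t_j$, so some $M'\in[2M,3M]$ has distance at least $M/(4n)$ from all of them. Let $\mathcal O=\{x(t):|t|<M'\}$. By \eqref{eq:x}, $\partial\mathcal O$ has distance at least $\lambda/n$ from zero and from all sample eigenvalues. Since $G\chi$ is even, the relation $g(x(t))=G(t)\chi(t)$ defines a function $g$ that is analytic near the closure of $\mathcal O$. Consider the real polynomial
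\[
p(z)=\sum_{z_l\in\mathcal O}\frac{g(z_l)}{\Pi'(z_l)}\,\frac{\Pi(z)}{z-z_l},
\]
which has degree at most $m$. By the residue theorem, for $z\notin\partial\mathcal O$,
\begin{equation}\label{eq:Hermite}
p(z)=g(z)1_{\mathcal O}(z)-\frac{\Pi(z)}{2\pi i}\oint_{\partial\mathcal O}\frac{g(w)\,dw}{\Pi(w)(w-z)} .
\end{equation}
On $\partial\mathcal O$ the ratio $g/\Pi$ is negligible, by \eqref{eq:chi} and Lemma~\ref{lem:nodes}(2). By Lemma~\ref{lem:nodes}(3), the last term of \eqref{eq:Hermite} is then negligible at zero and at every sample eigenvalue. Also, $g(x(t))$ is negligible for real $t\in[M,M']$. Thus, up to negligible errors, $p(0)=1$, $|p(\hat\xi_j)|\le|G(t_j)|$ if $0<\hat\xi_j\le x(M)$, and $p(\hat\xi_j)=0$ if $\hat\xi_j>x(M)$. Inserting $p/p(0)$ into \eqref{eq:rho} proves (1).

(2) Some coordinate of $v_j$ has modulus at least $n^{-1/2}$. Given the predictors, $v_j^\top\be$ therefore has a density bounded by $O(\sqrt n)$. So $w_j<\hat\xi_jn^{-5}$ has probability $O(n^{-3/2})$, and with high probability all the nodes have weight at least $n^{-O(1)}$. Since $\rho_m\le\sum_jw_j\le n$, we get $\max_l|p_m(z_l)|\le n^{O(1)}$. By Lemma~\ref{lem:nodes}(1), the even analytic function $P(t)=p_m(x(t))$ satisfies
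\[
|P(t)|\le n^{O(1)}e^{|\im t|},\qquad |t|\le4M .
\]
Let $\tau=1+\delta$, and choose $M'\in[2M,3M]$ with $\tau M'/\pi\in\mathbb Z+\frac12$. Define
\[
G_1(t)=\sum_{k\in\mathbb Z,\ |\pi k/\tau|<M'}(P\chi)(\pi k/\tau)\,\sinc(\tau t-\pi k).
\]
Then $G_1\in\mathcal B_\tau$, $G_1(0)=1$ and $\|G_1\|_\infty\le n^{O(1)}$. As in \eqref{eq:Hermite}, for $|t|<M'$,
\[
G_1(t)=P(t)\chi(t)-\frac{\sin\tau t}{2\pi i}\oint_{|w|=M'}\frac{P(w)\chi(w)\,dw}{(w-t)\sin\tau w}.
\]
On the contour we have $|\sin\tau w|\gtrsim e^{\tau|\im w|}$. By \eqref{eq:chi}, $G_1-P\chi$ is therefore negligible for $|t|\le M$ with $|\im t|\le1$. Take $G=G_1\chi$. In this region $G-\chi^2P$ is negligible, so $|G|\le|P|$ on $[0,M]$ up to a negligible error. The first claim follows from $\int P^2d\hat\nu\le\rho_m/A$. For $t\ge M$ we have $|G(t)|\le n^{O(1)}(M/(2t))^L$, so $\int_M^\infty G^2W_a\,dt$ is negligible.
\end{proof}

\end{document}
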